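# Global Solution of Quadratic Problems with Randomly Oriented Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average cost of maximizing a quadratic function over a polytope given by $m$ inequalities in $\mathbb{R}^n$. The objective and $m$ hyperplanes in general position are fixed. The senses of the inequalities are random, conditioned on the feasible set being a nonempty polytope. We give a randomized procedure for rational data which always returns an exact global solution. For convex objectives, an NP-hard class, it takes polynomial average time in Levin's sense for all $m>n$. The same holds for every indefinite objective if the constraints are Gaussian, given with sufficient polynomial precision, and $m\ge 35n^3\log m$. For any hyperplanes in general position, any non-degenerate objective and $m>2n$, the expected number of Karush–Kuhn–Tucker points is at most $m/(m-2n)$. In that case one linear program and at most $2mn/(m-2n)$ pivots on average yield the global solution with probability at least $1-n/(m-2n)$.

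**Key words.** Average-case complexity, concave minimization, global optimization, indefinite quadratic problems, sign-invariant model.

## 1. Introduction

We consider the general quadratic problem

$$g(x)=\tfrac12x^TQx+c^Tx\to\max!\quad\text{subject to}\quad x\in M=\{x\in\mathbb{R}^n: Ax\le b\},\tag{1.1}$$

where $Q$ is symmetric, $A$ has rows $a_1^T,\dots,a_m^T$, and $M$ is a nonempty polytope. This problem is NP-hard even for convex $g$ [23]. It is also hard to check local optimality [22] or to find a local solution [4], and computing a Karush–Kuhn–Tucker (KKT) point is CLS-complete [16].

Bomze and Danninger [7] solve (1.1) in finitely many steps by escaping from one KKT point after another with the help of copositivity tests. They bound the number of KKT values by $2^m$. In closing, they suggest that the cost may be moderate on average, as it is for the simplex method [8]. We ask whether exact global optimization, including the proof of optimality, can indeed be done efficiently on average.

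We use the classical sign-invariant model of linear programming [1], [17], [20]. Let $m>n$ and let the hyperplanes $a_i^Tx=b_i$ be in *general position*: any $n$ of the $a_i$ are linearly independent, and no $n+1$ hyperplanes meet. For $\sigma\in\{-1,1\}^m$ put

$$M_\sigma=\{x:\sigma_i(b_i-a_i^Tx)\ge0\text{ for all }i\}.$$

Exactly $\nu=\binom{m-1}{n}$ of these sets are nonempty polytopes [11]. The *sign-invariant model* picks one of them uniformly as the feasible set. Any distribution of constraints which is in general position and invariant under reversing inequalities becomes a mixture of such models when conditioned on $M$ being a nonempty polytope. The conditioning matters, because for $m$ much larger than $2n$ almost all $M_\sigma$ are empty.

For rational data let $L$ be the input length. We count a sign bit for every number, so $L$ does not depend on $\sigma$. A procedure takes *polynomial average time* if there is a constant $C$ such that

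$$\Pr\big[\text{time}>(L/\eta)^C\big]\le\eta\quad\text{for all }\eta\in(0,1).$$

The probability refers to the instance and to the coin tosses of the procedure. This is Levin's notion [6]; it is weaker than a polynomial bound on the expected time.

Our main result is a procedure which never errs and takes polynomial average time in two cases:

- for every convex objective, of any rank, and all hyperplanes in general position with $m>n$ (Theorem 8);
- for every objective, if the constraints are Gaussian, rounded with sufficient polynomial precision, and $m\ge35n^3\log m$ (Theorem 10).

Logarithms are natural. For non-degenerate indefinite objectives and arbitrary hyperplanes in general position we prove less. If $m>2n$, a short pivoting path reaches the global solution with probability at least $1-n/(m-2n)$, but it provides no certificate (Theorem 1).

Earlier work in sign-invariant models bounds the number of pivots for linear programs [1], [2], [3], [17] and for Lemke's method [24]. These bounds do not address global optimality in non-concave problems. Kelner and Nikolova [18] obtain smoothed polynomial bounds for quasi-concave minimization of fixed rank over integral polytopes. Convex relaxations are known to be exact with high probability for certain random objectives on the simplex [14], and for certain random quadratically constrained problems with many more variables than constraints [12]. In our results the objective is not random and its rank is unrestricted.

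Section 2 counts KKT points. Section 3 uses a similar count to show that the set of nearly optimal points is usually small at every scale. Section 4 describes a test which either finds a new nearly optimal point or certifies a bound on the location of the solution. Section 5 assembles the procedure and proves the main theorems.

## 2. Counting Karush–Kuhn–Tucker Points

Throughout, $I$ denotes a subset of $\{1,\dots,m\}$ with $|I|\le n$, and $F_I=\{x:A_Ix=b_I\}$ is the corresponding flat. Let the columns of $V_I$ be an orthonormal basis of $\ker A_I$. For a symmetric matrix $Q$ write $Q_I=V_I^TQV_I$. If $|I|=n$, this matrix is empty; it counts as positive definite, with determinant one.

Suppose that all $Q_I$ are nonsingular, and fix $w\in\mathbb{R}^n$. Then $g(x)+\tau w^Tx$ has a unique stationary point $x_I(\tau)$ on $F_I$, where its gradient equals $\sum_{i\in I}\lambda_ia_i$. Put

$$z_i^I(\tau)=\begin{cases}\lambda_i,&\text{if }i\in I,\\ b_i-a_i^Tx_I(\tau),&\text{otherwise.}\end{cases}$$

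These functions are affine in $\tau$ and do not depend on $\sigma$. The KKT conditions on $M_\sigma$ read

$$\sigma_iz_i^I(\tau)\ge0\quad\text{for all }i.\tag{2.1}$$

Call $g$ *non-degenerate* if all $Q_I$ are nonsingular and all $z_i^I(0)\ne0$. This holds for almost all $(Q,c)$. Call $w$ *generic* if it is not spanned by $n-1$ rows of $A$ and, for each $I$, no two functions $z_i^I$ have a common zero.

For non-degenerate $g$, almost every $w$ is generic. Indeed, the slopes of two functions $z_i^I$ are linearly independent forms in $w$, with two exceptions. Slacks at a vertex are nonzero constants, and two slacks on a line cannot vanish together, by general position.

`PATH`

1. Maximize $w^Tx$ over $M_\sigma$, and let $I$ be the set of binding constraints. Then (2.1) holds for all large $\tau$. Enter this interval from $\tau=\infty$.
2. Move to the other end of the interval $\{\tau\ge0:(2.1)\text{ holds}\}$. If $\tau=0$ there, return $x_I(0)$.
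3. Otherwise exactly one $z_i^I$ vanishes. Pivot by adding $i$ to $I$ or removing it from $I$, and repeat step 2.

The count below follows the method of Haimovich [17], Adler [1] and Todd [24]. Comparing it with $\nu$ and using parity gives global optimality.

**THEOREM 1.** *In the sign-invariant model let $m>2n$, let $g$ be non-degenerate, and let $w$ be generic. Then*

(a) *the expected number of KKT points is at most $m/(m-2n)$;*

(b) `PATH` *returns a KKT point, and its expected number of pivots is at most $2mn/(m-2n)$;*

(c) *with probability at least $1-n/(m-2n)$, this is the only KKT point and hence the global solution.*

*Proof.* For $j\le n$ we have $\binom{m-1}{j-1}\le\frac{n}{m-n}\binom{m-1}{j}$. Summing a geometric series gives

$$\sum_{j<n}\binom{m-1}{j}\le\frac{n}{m-2n}\,\nu.\tag{2.2}$$

(a) Each $I$ satisfies (2.1) at $\tau=0$ for exactly one $\sigma$. Hence all $M_\sigma$ together have

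$$\sum_{j\le n}\binom mj=\nu+2\sum_{j<n}\binom{m-1}{j}$$

KKT points. Divide by $\nu$ and use (2.2).

(b) Fix a polytope $M_\sigma$. Every nonempty interval in step 2 has positive length. At an end with $\tau>0$ exactly one $z_i^I$ vanishes. The set obtained by pivoting on $i$ has the same point and the same values $z$ there, so its interval also ends at $\tau$. Thus the intervals are linked into paths and cycles.

On an unbounded interval, $x_I(\tau)$ stays in $M_\sigma$ and is therefore constant. Then $w$ is spanned by the rows of $A_I$. So $|I|=n$, and by (2.1) the vertex $x_I$ is the unique maximizer of $w^Tx$. Hence there is exactly one unbounded interval, and the path starting there ends at $\tau=0$.

A link between $I$ and $I\setminus\{i\}$ determines $\tau$ and all signs except $\sigma_i$. The total number of links, over all $\sigma$, is therefore at most

$$2\sum_{j\le n}j\binom mj=2m\sum_{j<n}\binom{m-1}{j}.$$

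Now apply (2.2) again.

(c) Every other path joins two KKT points, so the number $K$ of KKT points is odd. Thus $\Pr[K>1]\le(\mathbb{E}K-1)/2\le n/(m-2n)$. □

Under these assumptions, the escape procedure of [7] is called at most $m/(m-2n)$ times on average, since each call occurs at a different KKT point. The next example shows that $2n$ is the correct threshold for the count.

**EXAMPLE.** Let $g(x)=\frac12\|b-Ax\|^2$, up to a constant. Stationarity gives $\sum_iz_i^I(0)a_i=0$. Some slack is nonzero, so at least $n+1$ coefficients in this relation are nonzero. Suppose $\sigma$ agrees with their signs. Then any recession direction of $M_\sigma$ is orthogonal to the corresponding $a_i$ and hence vanishes.

After a small perturbation of $c$ which makes $g$ non-degenerate, every $x_I(0)$ is therefore a KKT point of a *bounded* $M_\sigma$. The expected number of KKT points equals $\nu^{-1}\sum_{j\le n}\binom mj$. This is exponential in $n$ whenever $n<m\le(2-\alpha)n$ with fixed $\alpha>0$.

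## 3. Measuring the Set of Nearly Optimal Points

Uniqueness of a KKT point does not tell us how to prove its optimality. For that purpose we control nearly optimal points as well. Write

$$Q=R^TR-P,\tag{3.1}$$

where $R$ is an $r\times n$-matrix of rank $n$ and $P$ is positive semidefinite. Neither matrix depends on $\sigma$. Let $g^*$ be the optimal value of (1.1). For $y\in\mathbb{R}^r$ define

$$\varphi(y)=\max_{x\in M}\big[g(x)-\tfrac12\|Rx-y\|^2\big].$$

This is a concave maximization problem, so it can be solved exactly in polynomial time [19]. For $\varepsilon>0$ put

$$Z_\varepsilon=(2\pi\varepsilon^2)^{-r/2}\int_{\mathbb{R}^r}\exp\frac{\varphi(y)-g^*}{\varepsilon^2}\,dy.$$

This is a weighted version of the Wills functional [21], [26]. It is used only in the analysis.

For a centre $q\in\mathbb{R}^r$ define

$$D_q(x)=g^*-g(x)+\tfrac12\|Rx-q\|^2,\qquad H_q(v)=\max_{x\in M}\big[v^T(Rx-q)-D_q(x)\big].$$

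Then $D_q\ge0$ on $M$, the function $H_q$ is convex, and $\varphi(q+v)-g^*=H_q(v)-\frac12\|v\|^2$. Let $\xi$ be a standard Gaussian vector in $\mathbb{R}^r$. Substituting $y=q+\varepsilon\xi$ and then applying Jensen's inequality, we obtain for every $q$

$$\mathbb{E}\exp\big(H_q(\varepsilon\xi)/\varepsilon^2\big)=Z_\varepsilon,\qquad \mathbb{E}H_q(\varepsilon\xi)\le\varepsilon^2\log Z_\varepsilon.\tag{3.2}$$

Put $\kappa_I=0$ if $P_I$ is singular. Otherwise put $\kappa_I=\det P_I/|\det Q_I|$, allowing the value $\infty$. Let

$$\kappa=\frac1\nu\sum_I\kappa_I.$$

Each vertex has $\kappa_I=1$, so $\kappa\ge1$.

**LEMMA 2.** *In the sign-invariant model, $\mathbb{E}Z_\varepsilon\le\kappa$ for every $\varepsilon>0$.*

*Proof.* Up to a constant, the function maximized in $\varphi(y)$ is

$$h_y(x)=-\tfrac12x^TPx+(c+R^Ty)^Tx.$$

Given $\sigma$ and $y$, choose an extreme point $x$ of its set of maximizers on $M_\sigma$. Let $I$ be the set of constraints binding at $x$.

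The matrix $P_I$ is positive definite. Otherwise $h_y$ would be affine, hence constant, on a feasible segment with midpoint $x$, contradicting extremality. Thus $x$ is the unique maximizer of $h_y$ on $F_I$, namely

$$\hat x_I(y)=\hat x_I(0)+V_IP_I^{-1}V_I^TR^Ty.$$

Let $p_\varepsilon$ be the density of $\varepsilon\xi$. Since $g(x)\le g^*$, the integrand of $Z_\varepsilon$, including the normalizing factor, is at most $p_\varepsilon(y-R\hat x_I(y))$.

We claim that for almost every $y$, each $I$ arises in this way from at most one $\sigma$. For $i\notin I$, the sign $\sigma_i$ is that of the nonzero slack at $\hat x_I(y)$. For $i\in I$ we have $\sigma_i\lambda_i(y)\ge0$, where

$$\nabla h_y(\hat x_I(y))=\sum_{i\in I}\lambda_i(y)a_i.$$

Choose $d$ with $A_Id=e_i$ and $V_I^TPd=0$, which is possible because $P_I$ is nonsingular. Multiplying the last equation by $d$ gives

$$\lambda_i(y)=\lambda_i(0)+(Rd)^Ty.$$

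As $Rd\ne0$, this multiplier vanishes only on a hyperplane. The claim follows.

Summing over all polytopes $M_\sigma$, we get

$$\nu\,\mathbb{E}Z_\varepsilon\le\sum_{I:\,P_I\succ0}\int p_\varepsilon(y-R\hat x_I(y))\,dy.$$

By Sylvester's determinant identity and (3.1), the affine map $y\mapsto y-R\hat x_I(y)$ has determinant

$$\det\big(\mathrm{Id}-P_I^{-1}V_I^TR^TRV_I\big)=\det(-Q_I)/\det P_I.$$

Hence the integral belonging to $I$ equals $\kappa_I$. □

For an integer $k\ge8$ and $\delta>0$, set

$$\varepsilon=23\,\delta/\sqrt k.\tag{3.3}$$

Call the problem *$(k,\delta)$-regular* if $Z_\varepsilon$, $Z_{2\varepsilon}$ and $Z_{8\varepsilon}$ are all at most $e^{k/1100}$. By Lemma 2 and Markov's inequality, regularity fails with probability at most $3\kappa e^{-k/1100}$. For a regular problem, (3.2) yields

$$\mathbb{E}H_q(\varepsilon\xi)\le\delta^2/2\quad\text{for all }q.\tag{3.4}$$

Mourtada [21] relates the Wills functional to covering numbers and local Gaussian widths. We need the following estimate of that kind.

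**LEMMA 3.** *Let the problem be $(k,\delta)$-regular. Put $\Delta=100\delta$ and*

$$X=\{Rx:x\in M,\ g(x)\ge g^*-\Delta^2\}.$$

*Then a subset of $X$ with pairwise distances at least $\delta/240$ has at most $e^{C_0k}$ points, where $C_0$ is an absolute constant.*

*Proof.* Put $\varepsilon'=8\varepsilon$, so that $k/4\le(\Delta/\varepsilon')^2\le0.3k$. Suppose that $X$ contains $N=\lceil e^k\rceil$ points $t_i$ at pairwise distances at least $8\Delta$.

For $j\ne i$, the vector $t_i+\varepsilon'\xi$ is closer to $t_j$ than to $t_i$ with probability at most $\exp(-8\Delta^2/\varepsilon'^2)\le e^{-2k}$. Moreover,

$$\varphi(y)-g^*\ge-\Delta^2-\tfrac12\|y-t_i\|^2.$$

Integrating over the Voronoi cells of the $t_i$ gives

$$Z_{\varepsilon'}\ge e^{-0.3k}N(1-Ne^{-2k})\ge\tfrac12e^{0.7k},$$

which contradicts regularity. Thus $X$ is covered by at most $e^k$ balls of radius $8\Delta$.

Let $Y\subseteq X$ be a nonempty $(\delta/240)$-separated set in one such ball, with centre $q$. Then

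$$H_q(v)\ge\max_{t\in Y}v^T(t-q)-33\Delta^2.$$

By (3.4),

$$\mathbb{E}\max_{t\in Y}\xi^T(t-q)\le34\Delta^2/\varepsilon\le15000\,\delta\sqrt k.$$

Sudakov's inequality [9] bounds the left side from below by a positive absolute constant times $(\delta/240)\sqrt{\log|Y|}$. Hence $\log|Y|=O(k)$, and the assertion follows. □

## 4. Escaping or Certifying

Fix a global solution $x^*$ and put $t^*=Rx^*$. We maintain a finite set $\mathcal N\subset\mathbb{R}^r$ and numbers $\delta$, $\theta$ such that

$$\operatorname{dist}(t^*,\mathcal N)\le\delta,\qquad g^*-\tfrac12\delta^2\le\theta\le g^*.\tag{4.1}$$

Our aim is to halve $\delta$. For $q\in\mathcal N$, let $W_q$ be the polyhedron of points for which $q$ is a nearest member of $\mathcal N$. We probe $W_q$ in directions taken from low-dimensional blocks, a device used by Brieden et al. [10] to approximate radii of convex bodies.

Assume $2^k\ge256r^2$, and put

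$$\Omega=\{\omega\in\mathbb{Z}^k:\|\omega\|^2\le9k/4\}.$$

The unit cubes centred at these points lie in a ball of radius $2\sqrt k$. Therefore $|\Omega|\le(8\pi e)^{k/2}<9^k$.

`TEST`$(q)$

1. Draw $32r^2$ matrices $S_j$ of size $r\times k$, with independent uniform entries $\pm1$. If $\sum_jS_jS_j^T-16r^2k\,\mathrm{Id}$ is not positive semidefinite, return "undecided".
2. For every $j$ and every $\omega\in\Omega$, put $v=(12\delta/k)S_j\omega$ and solve the concave problem
$$g(x)-\tfrac12\|Rx-q\|^2+v^T(Rx-q)\to\max!\quad\text{subject to}\quad x\in M,\ Rx\in W_q.$$
If no feasible point has a value above $\theta+\frac32\delta^2$ in any of these problems, return "certified".
3. Otherwise take a maximizer $\hat x$ with such a value. If
$$\|R\hat x-q\|\ge\delta/120\quad\text{and}\quad g(\hat x)\ge\theta-9000\delta^2,$$
return the *escape point* $R\hat x$. Else return "undecided".

Step 2 uses at most $32r^29^k\le e^{3k}/8$ directions. The certificate is valid for every outcome of the coin tosses, whether or not the problem is regular.

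**LEMMA 4.** *Assume* (4.1). *If* `TEST`$(q)$ *returns "certified" and $t^*\in W_q$, then $\|t^*-q\|<\delta/2$.*

*Proof.* Put $u=t^*-q$, so that $\|u\|\le\delta$. Suppose $\|u\|\ge\delta/2$. By step 1, some $z=S_j^Tu$ satisfies $\|z\|^2\ge k\|u\|^2/2$.

Round $\sqrt k\,z/\|z\|$ to a nearest integer vector $\omega$. The error has norm at most $\sqrt k/2$, so $\omega\in\Omega$ and $\omega^Tz\ge\sqrt k\|z\|/2$. The corresponding direction satisfies $v^Tu\ge4\delta\|u\|$. In its problem, the feasible point $x^*$ has value at least

$$g^*-\tfrac12\|u\|^2+4\delta\|u\|\ge\theta+\tfrac{15}8\delta^2.$$

This contradicts the answer "certified". □

**LEMMA 5.** *Assume* (4.1), *and let the problem be $(k,\delta)$-regular. Then* `TEST`$(q)$ *returns "undecided" with probability at most $1/2$.*

*Proof.* Put $N=32r^2k$. The squared Frobenius norm of $N^{-1}\sum_jS_jS_j^T-\mathrm{Id}$ has expectation $r(r-1)/N$. By Markov's inequality, step 1 fails with probability at most $1/8$.

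Now fix $j$ and $\omega$, and let $v$ be the corresponding direction. With $\varepsilon$ as in (3.3), every convex function $\Phi$ satisfies

$$\mathbb{E}\Phi(v)\le\mathbb{E}\Phi(\varepsilon\xi).\tag{4.2}$$

To see this, multiply each entry of $S_j$ by an independent copy of $\sqrt{\pi/2}\,|\xi_1|$, which has mean one. By Jensen's inequality, this cannot decrease $\mathbb{E}\Phi$. The resulting vector has independent Gaussian coordinates of variance at most $162\pi\delta^2/k\le\varepsilon^2$. Adding independent Gaussian noise and using Jensen's inequality again proves (4.2).

We apply (4.2) twice. First, (3.2) and regularity give

$$\mathbb{E}\exp\big(H_q(2v)/(4\varepsilon^2)\big)\le Z_{2\varepsilon}\le e^k.$$

Since $16k\varepsilon^2=8464\delta^2$, it follows that

$$\Pr[H_q(2v)>8464\delta^2]\le e^{-3k}.\tag{4.3}$$

Second, let $\rho=\delta/120$. Define $\tilde H$ like $H_q$, but with the additional constraint $\|Rx-q\|\le\rho$. We claim that

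$$\Pr[\tilde H(v)>\delta^2]\le e^{-3k}.\tag{4.4}$$

If no point of $M$ satisfies the additional constraint, there is nothing to prove. Otherwise $\xi\mapsto\tilde H(\varepsilon\xi)$ has Lipschitz constant at most $\varepsilon\rho$, and its mean is at most $\delta^2/2$ by (3.4). The Gaussian concentration inequality [9] and (4.2) give, for $s>0$,

$$\mathbb{E}\exp(s\tilde H(v))\le\exp\big(s\delta^2/2+s^2\varepsilon^2\rho^2/2\big).$$

Optimizing Markov's inequality over $s$ bounds the probability in (4.4) by $\exp(-\delta^4/(8\varepsilon^2\rho^2))\le e^{-3k}$.

By a union bound, with probability at least $5/8$ step 1 succeeds and neither event in (4.3), (4.4) occurs for any direction. Suppose this is so and step 3 is reached. Put $u=R\hat x-q$. By (4.1),

$$v^Tu-D_q(\hat x)>\delta^2.$$

As $\tilde H(v)\le\delta^2$, we have $\|u\|>\rho$. Furthermore,

$$g^*-g(\hat x)\le D_q(\hat x)<2v^Tu-D_q(\hat x)\le H_q(2v)\le8464\delta^2.$$

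Both conditions of step 3 therefore hold. □

## 5. A Finite Procedure and Its Average Time

We first pass from nearly optimal points to exact solutions. The argument combines standard size estimates, as in [25], with moves within a face like those in [7].

**LEMMA 6.** *There is a number $\gamma=2^{-\mathrm{poly}(L)}$, depending only on $L$, such that any rational $x\in M$ with $g(x)>g^*-\gamma$ can be converted into a global solution in polynomial time.*

*Proof.* Consider the finite maxima of $g$ on the affine hulls of the faces of $M$. They are obtained from linear systems and hence are rationals of polynomial length. Choose $\gamma$ so small that distinct ones differ by at least $\gamma$.

Let $F$ be the affine hull of the smallest face containing $x$. If $g$ is bounded above on $F$, it is concave there. In this case move towards a fixed maximizer on $F$, until it is reached or a new constraint binds.

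Otherwise $F$ has a direction of positive curvature, or one along which $g$ increases linearly. Orient it so that $g$ does not decrease, and move until a new constraint binds.

Each new constraint lowers the dimension of $F$. After at most $n$ moves we therefore reach a feasible point whose value is one of the above maxima and is at least $g(x)$. Starting from $x^*$ shows that $g^*$ is one of these maxima too. Hence the final value is $g^*$.

In homogeneous coordinates, each move is a linear map with coefficients of length polynomial in $L$. So all numbers remain of polynomial length. □

Let $\beta=2^{\mathrm{poly}(L)}$ bound the norms of all vertices of the arrangement. Choose $\ell$, polynomial in $L$, so that $2^{-\ell}\beta^2\le\gamma/2$ and $2^{-\ell}$ is smaller than the modulus of every nonzero eigenvalue of $Q$. Write $|Q|=(Q^2)^{1/2}$.

`PREPARE`

1. Replace $Q$ by the nonsingular matrix $Q+2^{-\ell}\mathrm{Id}$.
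2. If $Q$ is now positive definite, compute a rational $R$ with $R^TR=Q$. To do so, diagonalize $Q$ by rational congruence. Write each diagonal entry $p/q$ as $pq/q^2$, and use the binary expansion of $pq$ to express it as a sum of polynomially many rational squares.
3. Otherwise compute a rational $R$ with $|Q|\preceq R^TR\preceq2|Q|$, by approximating $(\frac32|Q|)^{1/2}$ to polynomially many digits.

Thus (3.1) holds, with $P=0$ in step 2 and $0\preceq P\preceq3|Q|$ in step 3. From now on $g$, $Q$ and $\kappa$ refer to the modified objective. It exceeds the original one by between $0$ and $\gamma/4$ on $M$. A point within $\gamma/2$ of its optimal value therefore satisfies Lemma 6 for the original objective.

Choose a power of two $\delta_0\ge\beta\|R\|$ of polynomial length, and put $\delta_j=2^{-j}\delta_0$. Take $J\ge1$, polynomial in $L$, with $\delta_J^2\le\gamma$. All these choices depend only on the objective and on $L$.

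`REFINE`$(k)$

1. Put $\mathcal N=\{0\}$. For $j=0,\dots,J-1$, perform steps 2 and 3 with $\delta=\delta_j$.
2. Put $\theta=\max_{q\in\mathcal N}\varphi(q)$, and declare all members of $\mathcal N$ open.
3. While some $q$ is open, call `TEST`$(q)$ with fresh coin tosses. If it is certified, close $q$. If an escape point is returned, round it with error at most $\delta/240$ to a point of length polynomial in $L$, and add that point to $\mathcal N$ as an open member.
4. Take a point $x$ attaining $\max_{q\in\mathcal N}\varphi(q)$. Apply Lemma 6 with the original objective, and return the result.

The constant $C_1$ in the full procedure is fixed in the next proof.

`GLOBAL`

1. Check by linear programming that $M$ is a nonempty polytope. If it is not, report this and stop. Else call `PREPARE`.
2. For successive integers $k\ge\log_2(256r^2)$, run `REFINE`$(k)$ for at most $e^k(Le^k)^{C_1}$ steps. Stop as soon as a run finishes.
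3. Interleave step 2 with the usual enumeration of the $2^m$ complementarity patterns of the original KKT system. If the enumeration finishes first, return its best point.

**THEOREM 7.** *On every rational problem* (1.1), `GLOBAL` *returns a global solution within $2^m\mathrm{poly}(L)$ steps, whatever its coin tosses. In the sign-invariant model,*

$$\Pr\big[\text{time}>(L\kappa/\eta)^C\big]\le\eta\quad\text{for all }\eta\in(0,1),$$

*where $C$ is an absolute constant.*

*Proof.* We show by induction that $\operatorname{dist}(t^*,\mathcal N)\le\delta_j$ at the start of level $j$. This holds for $j=0$. If it holds for $j$, then step 2 of `REFINE` establishes (4.1), which remains valid as $\mathcal N$ grows.

At the end of the level, let $q$ be a member of $\mathcal N$ nearest to $t^*$. It was also nearest when it was closed. By Lemma 4, $\|t^*-q\|<\delta_j/2$, which completes the induction.

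Consequently, the point in step 4 satisfies

$$g(x)\ge g^*-\delta_J^2/2\ge g^*-\gamma/2.$$

Every finished run is therefore correct. The enumeration gives the worst-case bound.

Now suppose the problem is $(k,\delta_j)$-regular for all $j<J$. An escape point at scale $\delta$ lies in $W_q$, so its distance from every current member of $\mathcal N$ is at least $\delta/120$. Allowing for rounding, the escape points of one level are $(\delta/240)$-separated. They belong to the set $X$ of Lemma 3, so there are at most $e^{C_0k}$ of them.

Thus $|\mathcal N|\le1+Je^{C_0k}$ throughout, and at most $2J(1+Je^{C_0k})$ tests give a definite answer. By Lemma 5, the expected total number of tests is at most twice as large. Each test solves at most $e^{3k}$ concave quadratic problems, of length polynomial in $L$, $k$ and $|\mathcal N|$. By [19], the expected time of `REFINE`$(k)$ is at most $(Le^k)^{C_1}$ for an absolute constant $C_1$.

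The scales $\delta_j$ do not depend on $\sigma$. By Lemma 2 and Markov's inequality, the run with parameter $k$ therefore exceeds its time limit with probability at most

$$3J\kappa e^{-k/1100}+e^{-k}.$$

This is at most $\eta$ for some admissible $k=O(\log(L\kappa/\eta))$. The time limits up to this $k$ add up to $(L\kappa/\eta)^{O(1)}$. □

**THEOREM 8.** *For every rational convex quadratic objective and any $m>n$ rational hyperplanes in general position,* `GLOBAL` *takes polynomial average time in the sign-invariant model. The exponent is an absolute constant.*

*Proof.* Here `PREPARE` yields $P=0$, so only vertices contribute to $\kappa$. Hence

$$\kappa=\binom mn\Big/\binom{m-1}n=\frac m{m-n}\le n+1.$$

Apply Theorem 7. □

For indefinite $Q$, the number $\kappa$ is large when $Q$ is nearly singular on a flat. We control this for Gaussian constraints by fractional moments, a technique familiar from the study of random operators [5].

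**LEMMA 9.** *Let $Q$ be nonsingular and $0\preceq P\preceq3|Q|$. If $A$ has independent standard Gaussian entries, $m>n$ and $m\ge35n^3\log m$, then $\mathbb{E}\sqrt\kappa\le11$.*

*Proof.* Put $s=1-1/(n\log m)$, so that $1/2\le s<1$. Let $|I|=n-d$ with $d\ge1$. Then $\ker A_I$ is distributed as the column space of a Gaussian $n\times d$-matrix $V$. The ratio $\kappa_I$ does not depend on the basis used to compute it.

Work in an orthonormal eigenbasis of $Q$. Write the rows of $V$ as $\sqrt{X_j}\,u_j^T$, where the $u_j$ are unit vectors. The $X_j$ are $\chi_d^2$-variables, independent of each other and of the $u_j$. Condition on the $u_j$. The Cauchy–Binet formula gives

$$\det(V^TQV)=p(X)=\sum_{|U|=d}\alpha_U\prod_{j\in U}X_j,\qquad \det(V^T|Q|V)=\sum_{|U|=d}|\alpha_U|\prod_{j\in U}X_j.$$

Since $t\mapsto t^s$ is subadditive,

$$\kappa_I^s\le3^d\sum_{|U|=d}\bigg(\frac{|\alpha_U|\prod_{j\in U}X_j}{|p(X)|}\bigg)^s.\tag{5.1}$$

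By Stirling's inequality, the density of $\log X_j$ is at most $\sqrt d/3$. For $a>0$ and $t\ge2$, the event $|X_j/(X_j-a)|\ge t$ confines $\log X_j$ to an interval of length at most $3/t$. For $a\le0$ this event is impossible. Its probability is thus at most $\sqrt d/t$, and integration gives

$$\mathbb{E}\left|\frac{X_j}{X_j-a}\right|^s\le2+\frac{\sqrt d}{1-s}\le\frac{2\sqrt d}{1-s}\quad\text{for all real }a.\tag{5.2}$$

Fix $U$ with $\alpha_U\ne0$, and condition on the $X_j$ with $j\notin U$. Then $p$ is affine in each remaining variable, and their product has coefficient $\alpha_U$. Write $p=X_jp_1+p_0$ for some $j\in U$. By (5.2), integrating $|X_j/p|^s$ over $X_j$ gives at most $2\sqrt d\,|p_1|^{-s}/(1-s)$.

Repeat this with $p_1$ and the other variables in $U$. It follows that each summand in (5.1) has expectation at most $(2\sqrt d/(1-s))^d$. Hence

$$\mathbb{E}\kappa_I^s\le\binom nd\bigg(\frac{6\sqrt d}{1-s}\bigg)^d\le(17n^2\log m)^d.$$

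The last bound also holds for $d=0$.

Finally, $\nu^{1-s}\le m^{n(1-s)}=e$ and $\binom m{n-d}\le\binom mn\big(\frac n{m-n}\big)^d$. Subadditivity yields

$$\mathbb{E}\kappa^s\le\frac e\nu\sum_I\mathbb{E}\kappa_I^s\le\frac{em}{m-n}\sum_{d\ge0}\bigg(\frac{17n^3\log m}{m-n}\bigg)^d\le4e<11.$$

As $\kappa\ge1$ and $s\ge1/2$, the lemma follows. □

In the *Gaussian model*, the entries of $A$ and $b$ are drawn as independent standard Gaussians, conditioned on $M$ being a nonempty polytope. They are then stored with a sign and $h$ binary digits on each side of the point. We require $h$ to be at least a fixed polynomial in $m$ and the length of the objective.

**THEOREM 10.** *For every rational quadratic objective and $m>n$ with $m\ge35n^3\log m$,* `GLOBAL` *takes polynomial average time in the Gaussian model. The exponent is an absolute constant.*

*Proof.* The length $L$ is deterministic, and so are the matrices produced by `PREPARE`. Given the hyperplanes, the conditioning event has the constant probability $\nu/2^m$. Conditioning therefore does not change the distribution of any quantity which is invariant under reversing inequalities. By Lemma 9, the unrounded data satisfy

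$$\Pr[\kappa>(33/\eta)^2]\le\eta/3.\tag{5.3}$$

It remains to treat rounding. The Carbery–Wright inequality [13] states that a nonzero polynomial $p$ of degree $d$ in independent standard Gaussians satisfies

$$\Pr\big[|p|\le t(\mathbb{E}p^2)^{1/2}\big]=O(d\,t^{1/d}).$$

Apply it to the maximal minors of $A$ and of $[A\ b]$, and to the determinants

$$\det\begin{bmatrix}Q&A_I^T\\A_I&0\end{bmatrix}=\pm\det(A_IA_I^T)\det Q_I,\qquad \det\begin{bmatrix}P&A_I^T\\A_I&0\end{bmatrix}=\pm\det(A_IA_I^T)\det P_I,$$

omitting those which vanish identically. These are at most $2^{m+2}$ polynomials of degree at most $2n$.

With probability at least $1-2^{-m}$, all entries have modulus below $2^m$, and each of these polynomials has modulus at least $2^{-\mathrm{poly}(m)}(\mathbb{E}p^2)^{1/2}$. Expanding in Hermite polynomials shows that its gradient is at most $2^{\mathrm{poly}(m)}(\mathbb{E}p^2)^{1/2}$ on this range of entries. For $h$ as required, rounding therefore multiplies each value by a factor between $1/2$ and $2$.

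On this event, which is invariant under reversing inequalities, rounding increases $\kappa$ by a factor of at most four. It also preserves the signs of the minors. Hence it preserves general position and the set of sign vectors which give polytopes. Given the hyperplanes, the rounded instance thus follows the sign-invariant model.

For $\eta\ge3\cdot2^{-m}$, combine this with (5.3) and apply Theorem 7 with $\eta/3$. For smaller $\eta$, the worst-case bound $2^m\mathrm{poly}(L)$ is already polynomial in $L/\eta$. □

The record of a finished run of `REFINE` can be checked deterministically by solving the same concave problems. Under the assumptions of Theorem 8 or 10, all but a fraction $\eta$ of the instances therefore have a certificate of global optimality whose length is polynomial in $L/\eta$. The exponents obtained here are very large, and we make no claim of practical efficiency.

Some restriction on $m$ is needed for indefinite objectives. For $m=n+1$ the sign-invariant model contains a single simplex, on which (1.1) is NP-hard, even with one positive eigenvalue [15]. So Theorem 8 cannot extend to all objectives unless NP $=$ ZPP. We have not settled whether every indefinite objective admits a certified solution in polynomial average time for arbitrary hyperplanes in general position and $m\ge(2+\alpha)n$. By Theorem 1, the expected number of KKT points of a non-degenerate objective is bounded throughout that range for fixed $\alpha>0$.
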